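# Inverse Theorems for the Maximum Mean Discrepancy Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbel, Korba, Salim and Gretton showed that the squared maximum mean discrepancy (MMD) is $O(1/t)$ along its Wasserstein gradient flow if a negative Sobolev distance stays bounded. We show that, outside a rigid exceptional class, this exponent cannot be improved on any instance. Take the Gaussian kernel on $\mathbb R^d$ and any target with an absolutely continuous part. A rate $O(t^{-1-\theta})$ then forces the initial distribution to be the image of the target under a real-analytic diffeomorphism. If the target has compact support, any polynomial rate in Wasserstein distance forces the same conclusion. We prove an analogous theorem for all smooth kernels, and for Sobolev kernels with the sharp exponent. Finally, for such compactly supported targets and a Gaussian initialization, no nonincreasing schedule of noise injection gives a polynomial Wasserstein rate. None of the results assumes that the flow starts near the target.

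## 1 Introduction

We study how fast the MMD gradient flow can carry a given distribution $\nu_0$ to a given target $\mu$. Arbel et al. [1] introduced this flow and proved two conditional convergence results. The loss $\mathcal F=\frac12\mathrm{MMD}^2$ is $O(1/t)$ if $\|\mu-\nu_t\|_{\dot H^{-1}(\nu_t)}$ stays bounded [1, Proposition 7]. With noise of level $\beta_n$ injected in the gradient, it is $O(\exp(-\Gamma\sum_{i<n}\beta_i^2))$ if the levels satisfy an inequality along the trajectory [1, Proposition 8].

Later work has examined such rates, mostly on compact manifolds. Chizat, Colombo, Colombo and Fernández-Real [4] prove local polynomial rates for Riesz kernels on the torus, and explain their sharpness by linearizing at the uniform target. For the uniform target, Lin and Rigollet [8] prove the global rate $o(1/t)$. They show that the exponent is sharp for the linearized equation. For the nonlinear flow they construct a solution of order $t^{-1-\theta}$, using a kernel of finite smoothness that depends on $\theta$. Stéphanovitch and Aamari [13] obtain lower bounds for the related drifting flows from symmetric high-frequency examples on the torus. For energy kernels on $\mathbb R^d$, Rosenzweig, Slepčev and Wang [10] exclude rates that are uniform over initial data.

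These lower bounds concern a linearized equation or initial data built for the purpose. They leave open whether the nonlinear flow is fast for a prescribed pair, such as a Gaussian initialization and the uniform distribution on a cube. Linearization cannot settle this, because transport can create singularities quickly. With the Gaussian kernel, a ball can collapse to a Dirac target with loss $O(t^{-2})$.

Our main contribution is a family of *inverse theorems*, which deduce the structure of the pair $(\nu_0,\mu)$ from a rate alone. Section 3.1 treats general kernels. A loss that decays polynomially faster than $1/t$ makes the limiting transport a diffeomorphism wherever the target is bounded below, with a regularity set by the rate and the kernel. This gives a lower bound for every pair that is not so related. It also proves that the exponent of [8] is sharp for the nonlinear flow on the torus, for every smooth, translation-invariant, characteristic kernel. Section 3.2 treats the Gaussian kernel, where the diffeomorphism is global and analytic, and extends the lower bound to the Wasserstein distance. Section 4 treats noise injection.

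Deducing regularity from a rate goes back to Bernstein's theorems in approximation theory, and is familiar for linear inverse problems [9]. Our first step, a bound on the length of the flow by its dissipation, was used for lower bounds on mean-field training by Wojtowytsch and E [14]. If the loss decays polynomially faster than $t^{-2}$, the witness function is integrable in the kernel norm and regularity is immediate; this is the regime considered by Glasgow and Bruna [6]. The work here is to reach the exponent $1$, where only the $L^2(\nu_t)$ norm of the velocity is known to be integrable.

## 2 The MMD flow and its length

We work on $\mathbb R^d$ or on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, identifying functions and measures on the torus with their periodic lifts. All distributions have finite second moments. As in [1], the kernel $k$ is characteristic and has a Lipschitz gradient. Its reproducing kernel Hilbert space is $\mathcal H$. Set
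$$f_{\mu,\nu}=\int k(x,\cdot)\,d(\nu-\mu)(x),\qquad \mathcal F(\nu)=\tfrac12\|f_{\mu,\nu}\|_{\mathcal H}^2 .$$
By [1, Propositions 1 and 2], the gradient flow is given by
$$\nu_t=(\Phi_t)_\#\nu_0,\qquad \partial_t\Phi_t=v_t\circ\Phi_t,\qquad \Phi_0=\mathrm{id},\qquad v_t=-\nabla f_{\mu,\nu_t},\tag{1}$$
and satisfies
$$\frac{d}{dt}\mathcal F(\nu_t)=-D_t,\qquad D_t=\int|v_t|^2\,d\nu_t .\tag{2}$$

The following standard lemma, proved in Appendix B, singles out the exponent $1$.

**Lemma 1.** *For all $t>0$, $\int_t^{2t}\sqrt{D}\le\sqrt{t\mathcal F(\nu_t)}$. If $\mathcal F(\nu_t)\to0$ and $\int_0^\infty\sqrt D<\infty$, then $\Phi_\infty=\lim_t\Phi_t$ exists $\nu_0$-almost everywhere, $(\Phi_\infty)_\#\nu_0=\mu$, and $W_2(\nu_t,\mu)\le\int_t^\infty\sqrt D$.*

In particular, $\mathcal F(\nu_t)=O(t^{-1-\theta})$ with $\theta>0$ implies $W_2(\nu_t,\mu)=O(t^{-\theta/2})$. At this stage $\Phi_\infty$ is only known to be measurable.

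## 3 Lower bounds for the MMD flow

### 3.1 An inverse theorem for general kernels

We say that $k$ has *order* $s$ if restriction is bounded from $\mathcal H$ to the Sobolev space $H^s$ of every ball. A Matérn kernel with $\mathcal H=H^s(\mathbb R^d)$ has order $s$, and a $C^\infty$ kernel has every order. The *Gaussian kernel* is $e^{-|x-y|^2/2}$ on $\mathbb R^d$; other bandwidths follow by scaling.

For $r>d/2+1$, let $\mathrm{Diff}^r$ be the group of $C^1$ diffeomorphisms $S$ of $\mathbb R^d$ with $S-\mathrm{id}$ and $S^{-1}-\mathrm{id}$ in $H^r$. A *convex body* $K$ is a compact convex set with nonempty interior $K^\circ$.

**Theorem 2.** *Let $\mu$ dominate a positive multiple of Lebesgue measure on a convex body $K$. Let $\nu_0$ be arbitrary and $r>d/2+1$. Assume one of the following.*

*(i) The kernel has order $s$, and $\mathcal F(\nu_t)=O(t^{-1-\theta})$ with $0<\theta\le1$ and $r<\theta(s-1)$.*

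*(ii) The kernel is Gaussian, and $\mathcal F(\nu_t)=O(t^{-1}(\log t)^{-b})$ with $b>4r+2$.*

*Then there is $S\in\mathrm{Diff}^r$ such that, for each $y\in K^\circ$, $S(y)$ is the only point whose trajectory converges to $y$. Moreover,*
$$\nu_0(S(B))=\mu(B)\qquad\text{for every Borel set }B\subset K^\circ.\tag{3}$$

The proof is in Appendix B. By Lemma 1 the particles fill $K$ at a small scale. A sampling inequality then lets $D_t$ control derivatives of the velocity, and the flow can be solved backwards from $t=\infty$.

The restriction of $S$ to $K^\circ$ does not depend on $r$. For a $C^\infty$ kernel, any $\theta>0$ therefore makes it $C^\infty$. If no such map satisfies (3), then
$$\limsup_{t\to\infty}t^{1+\theta}\mathcal F(\nu_t)=\infty\qquad\text{for every }\theta>0.\tag{4}$$

**Corollary 3.** *On $\mathbb R^d$, let $k$ be $C^\infty$ and let $\nu_0$ have a positive $C^\infty$ density. Then (4) holds in both of the following cases.*

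*(i) On some open ball, $\mu$ dominates a positive multiple of Lebesgue measure but has no $C^\infty$ density.*

*(ii) The target $\mu$ is uniform on a convex body.*

*In case (ii) with the Gaussian kernel, $\limsup_t\,t(\log t)^{2d+7}\mathcal F(\nu_t)=\infty$.*

On the torus, the lower bounds meet known upper bounds.

**Corollary 4.** *On $\mathbb T^d$, let $\mu$ have a positive $C^\infty$ density.*

*(i) If $k$ is $C^\infty$, then (4) holds for every $\nu_0$ that does not have a positive $C^\infty$ density.*

*(ii) If $k$ has order $s$, $d/2<a<s-2$ and $\nu_0\notin H^a$, then $\limsup_t t^{p}\mathcal F(\nu_t)=\infty$ for every $p>\frac{s+a}{s-1}$.*

For uniform $\mu$, translation-invariant $k$ and $\nu_0\in L^2$, [8, Theorem 1.2] gives $\mathcal F(\nu_t)=o(1/t)$. Every such instance of (i) thus converges with exponent exactly $1$. For the kernel of $(-\Delta)^{-s}$ and positive $\nu_0\in H^a$ close to $\mu$, [4, Theorem 1.4] gives $\mathcal F(\nu_t)=O(t^{-(s+a)/(s-1)})$. Part (ii) is a converse to that theorem, with the same exponent.

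The limit superior cannot in general be replaced by a bound at all times, already for the linearized flow [8, Theorem 3.4].

### 3.2 The Gaussian kernel and the Wasserstein distance

For the Gaussian kernel the velocity is an entire function, and a much weaker condition on the target suffices.

**Definition 1.** A distribution $\mu$ on $\mathbb R^d$ is *non-pluripolar* if there is no plurisubharmonic function $u\not\equiv-\infty$ on $\mathbb C^d$ with $u=-\infty$ $\mu$-almost everywhere.

Pluripolar subsets of $\mathbb R^d$ are Lebesgue null, and for $d=1$ they have Hausdorff dimension zero; see [7] for background. So the definition covers every distribution with a nonzero absolutely continuous part, and also singular ones such as the Cantor measure.

**Theorem 5.** *Let $k$ be Gaussian, $\mu$ non-pluripolar and $\nu_0$ arbitrary.*

*(i) If $\mathcal F(\nu_t)=O(t^{-1-\theta})$ for some $\theta>0$, then $\nu_0=S_\#\mu$ for a real-analytic diffeomorphism $S$ from $\mathbb R^d$ onto an open subset of $\mathbb R^d$.*

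*(ii) If $\mu$ has compact support and $W_1(\nu_t,\mu)=O(t^{-\epsilon})$ with $0<\epsilon\le1$, then $\mathcal F(\nu_t)=O(t^{-1-\theta})$ for every $\theta\in(0,2\epsilon)$. The conclusion of (i) follows.*

Suppose that $\nu_0$ is a nondegenerate Gaussian. Then (4) holds for every non-pluripolar target without an everywhere positive, real-analytic density. For every compactly supported non-pluripolar target, we also have
$$\limsup_{t\to\infty}t^{\epsilon}\,W_1(\nu_t,\mu)=\infty\qquad\text{for every }\epsilon>0.\tag{5}$$
The obstruction is not confined to tails: (4) and (5) also hold from a uniform ball to a uniform cube when $d\ge2$.

Part (ii) rests on a Łojasiewicz-type inequality in which $W_1$ takes the place of the negative Sobolev distance of [1]. Write $N_R(g)=\sup\{|g(z)|:z\in\mathbb C^d,\ |z|\le R\}$, and let $U$ be a standard Gaussian vector. The parameter $\beta$ and the second inequality below are needed in Section 4.

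**Proposition 6.** *Let $k$ be Gaussian, let $\mu$ have compact support, and fix $\bar\beta,\eta>0$. There is a constant $C$ with the following property. If $0\le\beta\le\bar\beta$ and $W_1(\nu,\mu)\le1$, then $M=\|f_{\mu,\nu}\|_{\mathcal H}$ and $h=\mathbb E f_{\mu,\nu}(\cdot+\beta U)$ satisfy*
$$M^{2+\eta}\le C\,W_1(\nu,\mu)\,N_1(\nabla h),\tag{6}$$
$$M^\eta\int|\nabla^2h|\,d\nu\le C\big(N_1(\nabla h)+M^2\big).\tag{7}$$

Inequality (6) controls the whole MMD by the gradient on one ball, although $\nu$ may have mass far away. Its proof uses the positivity of $\nu$. Both results are proved in Appendix C.

### 3.3 The exceptions occur

Theorem 5 allows a fast rate only for diffeomorphic pairs and for pluripolar targets. Neither exception can be removed.

**Proposition 7.** *Let $k$ be Gaussian.*

*(i) For every $\mu$ there is $\nu_0\ne\mu$ for which $\mathcal F(\nu_t)$ decays exponentially.*

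*(ii) If $\mu$ is the Dirac mass at $0$ and $\nu_0$ is uniform on a sufficiently small centered ball, then $W_2(\nu_t,\mu)\le t^{-1/2}$ and $\mathcal F(\nu_t)=O(t^{-2})$.*

The proof is in Appendix C.4.

## 4 Lower bounds under noise injection

The algorithm of [1, Section 4.1] is
$$X_{n+1}=X_n-\gamma\nabla f_{\mu,\nu_n}(X_n+\beta_nU_n),\qquad X_n\sim\nu_n,\tag{8}$$
where $\beta_n\ge0$ and the $U_n$ are standard Gaussian vectors, independent of each other and of $X_0$. Let $\mathcal D_n=\mathbb E|\nabla f_{\mu,\nu_n}(X_n+\beta_nU_n)|^2$. The analysis in [1] goes through the descent inequality
$$\mathcal F(\nu_{n+1})-\mathcal F(\nu_n)\le-c\,\mathcal D_n .\tag{9}$$

**Theorem 8.** *Let $k$ be Gaussian and $0<\gamma\le1/2$. Let $\mu$ be compactly supported and non-pluripolar, and let $\nu_0$ have support $\mathbb R^d$.*

*(i) For every nonincreasing schedule $(\beta_n)$ and every $\epsilon>0$, $\limsup_n n^\epsilon W_1(\nu_n,\mu)=\infty$.*

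*(ii) For every schedule satisfying (9) for some $c>0$ and all large $n$, and every $\theta>0$, $\limsup_n n^{1+\theta}\mathcal F(\nu_n)=\infty$.*

The proof is in Appendix D. Part (i) covers the noiseless Euler scheme, constant noise, and the schedules used in the experiments of [1].

Part (ii) limits what [1, Proposition 8] can deliver. That result combines (9) with the condition $8\lambda^2\beta_n^2\mathcal F(\nu_n)\le\mathcal D_n$, where $\lambda$ depends on the kernel. Together they give $\mathcal F(\nu_n)\le\mathcal F(\nu_0)\exp(-\Gamma\sum_{i<n}\beta_i^2)$ with $\Gamma=8c\lambda^2$. In the setting of Theorem 8, the two conditions can therefore hold at every step only if
$$\liminf_{n\to\infty}\frac{\Gamma\sum_{i<n}\beta_i^2}{\log n}\le1 .$$
Thus $1/\sqrt n$, the decay suggested in [1], is the slowest admissible power law.

## 5 Conclusion

A rate polynomially faster than $1/t$ forces the MMD flow with a smooth kernel to preserve the regularity of its initial distribution, wherever the target is bounded below. For the Gaussian kernel and compactly supported non-pluripolar targets, any polynomial Wasserstein rate does the same. Our results do not decide when the flow converges or when the negative Sobolev distance stays bounded. The best rate for targets on lower-dimensional analytic manifolds remains open, as does the effect of oscillating noise schedules that violate (9).

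# Appendix

Appendix A states the classical results that we use. Appendices B, C and D treat general kernels, the Gaussian kernel and noise injection. Appendix E contains two auxiliary lemmas. Constants $C$ may change from line to line, and $t^{o(1)}$ denotes a factor that is $O(t^\eta)$ for every $\eta>0$.

## A Mathematical background

Let $K$ be a convex body.

**Sampling inequality** [2, Theorem 4.1]. Let $\sigma>d/2$. If $Z\subset K$ is finite, every point of $K$ is within $\delta$ of $Z$, and $\delta$ is small enough, then
$$\|g\|_{L^2(K)}\le C\Big(\delta^\sigma\|g\|_{H^\sigma(K)}+\Big(\delta^d\sum_{z\in Z}|g(z)|^2\Big)^{1/2}\Big).$$

**Extension and interpolation** [11, Chapter VI]. There is one linear extension operator $\mathcal E$ that is bounded from $H^q(K)$ to $H^q(\mathbb R^d)$ for every integer $q\ge0$, and hence for every real $q\ge0$. For $0\le q\le\sigma$, $\|g\|_{H^q(K)}\le C\|g\|_{L^2(K)}^{1-q/\sigma}\|g\|_{H^\sigma(K)}^{q/\sigma}$.

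**Markov's inequality** [5]. Polynomials of degree at most $m$, $m\ge1$, satisfy $\|\nabla p\|_{L^2(K)}\le Cm^2\|p\|_{L^2(K)}$. Iteration and interpolation give $\|p\|_{H^r(K)}\le Cm^{2r}\|p\|_{L^2(K)}$.

**Sobolev flows** [3]. If $r>d/2+1$, the flow of a vector field in $L^1([0,1];H^r(\mathbb R^d))$ takes values in $\mathrm{Diff}^r$. By a change of time, this also holds on $[0,\infty]$.

**The Gaussian space** [12, Section 4.4]. For the Gaussian kernel, the functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$, and translations are isometries. Each $\varphi\in\mathcal H$ is entire. The Cauchy–Schwarz inequality and Cauchy's estimates give
$$|\varphi(z)|\le\|\varphi\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2},\qquad|\partial^\alpha\varphi(z)|\le C_\alpha\|\varphi\|_{\mathcal H}\,e^{2|\operatorname{Im}z|^2}.\tag{10}$$
On $\mathbb R^d$ we have $|\nabla\varphi|\le\|\varphi\|_{\mathcal H}$. Consequently $\mathrm{MMD}\le\min(2,W_1)$.

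**Growth of polynomials.** If $p$ has degree at most $m$ and $R\ge1$, the maximum principle gives $N_R(p)\le R^mN_1(p)$.

## B Proofs for general kernels

**Proof of Lemma 1.** The first claim follows from (2) and Cauchy–Schwarz. Since $\|\partial_t\Phi_t\|_{L^2(\nu_0)}=\sqrt{D_t}$ is integrable, $\Phi_t$ converges almost everywhere and in $L^2(\nu_0)$, with $\|\Phi_t-\Phi_\infty\|_{L^2(\nu_0)}\le\int_t^\infty\sqrt D$. The kernel has at most quadratic growth, so $\mathcal F$ is continuous for $W_2$. Hence $\mathcal F((\Phi_\infty)_\#\nu_0)=0$. As $k$ is characteristic, $(\Phi_\infty)_\#\nu_0=\mu$. ∎

**Proof of Theorem 2.** After a translation, $K$ contains a ball $B(0,\varrho)$. In the two cases, set

- (i) $\sigma=s-1$, $\quad\delta_t=t^{-1/(2\sigma)}$, $\quad E_t=\sqrt{D_t}+\sqrt{\mathcal F(\nu_t)/t}$;
- (ii) $\sigma=r$, $\quad\delta_t=\kappa(\log t)^{-2}$, $\quad E_t=\sqrt{D_t}+t^{-2}$.

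The constant $\kappa>0$ is chosen in Step 3. In Steps 1 to 3, $t$ is large.

*Step 1: integrability.* By Lemma 1, the integral of $\delta_t^{-r}E_t$ over $[2^j,2^{j+1}]$ is $O(2^{-j(\theta-r/\sigma)/2})$ in case (i) and $O(j^{2r-b/2})$ in case (ii). Both sequences are summable. Since $\delta_t$ decreases,
$$\int_t^\infty\delta_{t'}^{-q}E_{t'}\,dt'=o(\delta_t^{\,r-q}),\qquad0\le q\le r.\tag{11}$$
Taking $q=0$, all of Lemma 1 applies, and $W_2(\nu_t,\mu)=o(\delta_t^{1+d/2})$.

*Step 2: sampling.* Write $\delta=\delta_t$. For every ball $B(x,\delta)\subset K$, an optimal coupling gives
$$\nu_t(B(x,\delta))\ge\mu(B(x,\delta/2))-4\delta^{-2}W_2^2(\nu_t,\mu)\ge c'\delta^d,$$
where $c'>0$ depends only on $d$ and the lower bound for $\mu$.

Take a maximal $3\delta$-separated subset of $(1-\delta/\varrho)K$. The closed balls of radius $\delta$ around its points are disjoint and lie in $K$. In each of these balls $B$, choose a point $z_B$ that minimizes $|v_t|$. Then $\delta^d\sum_B|v_t(z_B)|^2\le CD_t$.

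Let $g_t(x)=v_t((1+\delta)x)$. Every point of $K$ is within $C\delta$ of some $z_B/(1+\delta)$, so the sampling inequality gives
$$\|g_t\|_{L^2(K)}\le C\big(\sqrt{D_t}+\delta^\sigma\|g_t\|_{H^\sigma(K)}\big),\tag{12}$$
with $C$ independent of $\kappa$.

*Step 3: derivatives of the velocity.* We claim that
$$\|g_t\|_{H^q(K)}\le C\delta_t^{-q}E_t,\qquad0\le q\le\sigma.\tag{13}$$
By interpolation it suffices to treat $q=0$ and $q=\sigma$.

In case (i), $\|g_t\|_{H^\sigma(K)}\le C\sqrt{\mathcal F(\nu_t)}\le C\delta^{-\sigma}E_t$. The case $q=0$ then follows from (12).

In case (ii), let $p$ be the Taylor polynomial of $g_t$ at $0$ of degree $m=\lceil\log t\rceil$. By (10) and Cauchy's estimates on the ball of radius $\sqrt m$, $\|g_t-p\|_{H^r(K)}\le C^mm^{-m/2}\le t^{-2}$. Markov's inequality gives
$$\|g_t\|_{H^r(K)}\le Cm^{2r}\big(\|g_t\|_{L^2(K)}+t^{-2}\big).$$
Insert this in (12). Since $\delta m^2\le4\kappa$, a small $\kappa$ lets us absorb $\|g_t\|_{L^2(K)}$ on the left. This proves (13) for $q=0$, and then for $q=r$.

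*Step 4: solving backwards.* For $t\ge t_0$, define $u_t(x)=(\mathcal Eg_t)(x/(1+\delta_t))$. This field equals $v_t$ on $(1+\delta_t)K$. By (11) and (13) with $q=r$, $\int_{t_0}^\infty\|u_t\|_{H^r}dt<\infty$. Using $q=r-1>d/2$ and the Sobolev embedding, we can fix $t_0$ so large that
$$\int_t^\infty\|u_{t'}\|_\infty\,dt'\le\varrho\,\delta_t\qquad(t\ge t_0).$$
For $t<t_0$, set $u_t=\chi v_t$. Here $\chi\in C_c^\infty$ equals $1$ on a ball that contains, during $[0,t_0]$, every trajectory of (1) lying in $(1+\delta_{t_0})K$ at time $t_0$.

Let $\Psi_t$ be the flow of $u$ with $\Psi_\infty=\mathrm{id}$, and set $S=\Psi_0\in\mathrm{Diff}^r$. For $y\in K$ and $t\ge t_0$, we have $|\Psi_t(y)-y|\le\varrho\delta_t$, so $\Psi_t(y)\in(1+\delta_t)K$ by convexity. Thus $u=v$ along the whole trajectory, and $\Phi_t(S(y))=\Psi_t(y)\to y$.

Conversely, suppose $\Phi_t(x)\to y\in K^\circ$. This trajectory eventually stays in $K$, where it follows $u$. The Lipschitz constant of $u_t$ is integrable, so the terminal value problem has a unique solution. Hence $\Phi_t(x)=\Psi_t(y)$ for large $t$, and $x=S(y)$.

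Therefore $\Phi_\infty^{-1}(B)=S(B)$ for $B\subset K^\circ$, and (3) follows from Lemma 1. ∎

**Proof of Corollary 3.** If (4) fails, Theorem 2 applies for every $r$. In case (i), take for $K$ the closure of the ball. By (3), $\mu$ has the $C^\infty$ density $(\nu_0\circ S)|\det DS|$ on $K^\circ$, a contradiction. In case (ii), (3) shows that $\nu_0$ is concentrated on the bounded set $S(K^\circ)$, again a contradiction. The last assertion follows in the same way from Theorem 2(ii), with $r=d/2+9/8$ and $b=2d+7$. ∎

**Proof of Corollary 4.** Suppose Theorem 2 applies with $K=[-2,2]^d$ and some $r$. On $S(K^\circ)$, the lift of $\nu_0$ has density $(\mu\circ S^{-1})|\det DS^{-1}|$. This density is positive, continuous and locally in $H^{r-1}$, since $r-1>d/2$.

Almost every trajectory converges, and after an integer translation its limit lies in $[0,1]^d$. Writing $P$ for the projection onto the torus, we get
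$$\operatorname{supp}\nu_0\subset P(S([0,1]^d))\subset P(S(K^\circ))\subset\operatorname{supp}\nu_0 .$$
So $P(S(K^\circ))$ is open and closed, and is the whole torus. Thus $\nu_0$ has a positive density in $H^{r-1}(\mathbb T^d)$.

If the lower bound in (i) fails, this holds for every $r$. If the lower bound in (ii) fails, take $\theta=\min(p-1,1)$ and $r=a+1<\theta(s-1)$. Both cases contradict the assumption on $\nu_0$. ∎

## C Proofs for the Gaussian kernel

### C.1 From the dissipation to uniform bounds

**Lemma 9.** *Let $\mu$ be non-pluripolar and $R,\epsilon,\eta>0$. For all large $t$, every $\nu$ with $W_1(\nu,\mu)\le t^{-\epsilon}$ and every $\varphi$ with $\|\varphi\|_{\mathcal H}\le2$ satisfy*
$$N_R(\nabla\varphi)\le t^\eta\|\nabla\varphi\|_{L^2(\nu)}+t^{-10}.$$

*Proof.* Let $A$ be the constant of Lemma 11. We may assume $R\ge A+2$. Set $m=\lceil22\log t/\log\log t\rceil$, so that $C^m=t^{o(1)}$ for each fixed $C$, and $m^{-m/2}=t^{-11+o(1)}$.

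Let $p$ be the Taylor polynomial of degree $m$ of $g=\partial_i\varphi$ at $0$. By (10) and Cauchy's estimates on the ball of radius $\sqrt m$,
$$N_R(g-p)\le C^mm^{-m/2}=t^{-11+o(1)}.$$
Let $0\le\chi\le1$ be a $1$-Lipschitz function equal to $1$ for $|x|\le A$ and to $0$ for $|x|\ge A+1$. Then $\chi|p|$ has Lipschitz constant at most $2R^mN_1(p)$. Lemma 11 gives
$$N_1(p)\le A^m\int\chi|p|\,d\mu\le A^m\Big(\|g\|_{L^2(\nu)}+N_R(g-p)+2R^mt^{-\epsilon}N_1(p)\Big).$$
For large $t$ the last term is absorbed on the left. We conclude from $N_R(g)\le R^mN_1(p)+N_R(g-p)$. ∎

### C.2 Proof of Proposition 6

Write $\rho=\nu-\mu$, $W=W_1(\nu,\mu)$ and $G=N_1(\nabla h)$. We use the functions $w,\pi_i,T_j$ of Lemma 12, with $\tau=1+\beta^2$. Constants are independent of $\nu$, $\beta$ and the integer $j\ge1$. We first prove that
$$M\le C^j\omega,\qquad\text{where }\omega=j!\,G+W/j!.\tag{14}$$

*Step 1: weighted moments.* We have $h(z)=\tau^{-d/2}\int w(z-x)\,d\rho(x)$. Let $Y\sim\mathcal N(0,\tau I)$ and $a=\tau^{d/2}h(0)$. Then
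$$\tau^{d/2}\,\frac{h(z)-h(0)}{w(z)}=\int e^{z\cdot x/\tau}w(x)\,d\rho(x)-a\,\mathbb Ee^{z\cdot Y/\tau}.$$
The left side has modulus at most $CG$ on the complex unit ball. Cauchy's estimates give
$$\Big|\int x^\alpha w\,d\rho-a\,\mathbb EY^\alpha\Big|\le C^j|\alpha|!\,G,\qquad|\alpha|\le2j.\tag{15}$$
Since $(2i)!/i!\le4^i\,i!$, it follows that for $0\le i\le j$,
$$\Big|\int\pi_i\,d\rho-ab_i\Big|\le C^jj!\,G,\qquad b_i=\frac{\mathbb E(|Y|^2/2\tau)^i}{i!}=\prod_{l=0}^{i-1}\frac{d/2+l}{l+1}\in[2^{-i},d^{\,i}].$$

*Step 2: positivity.* Fix a compactly supported Lipschitz function $0\le\chi\le1$ equal to $1$ on $\operatorname{supp}\mu$. Let $\psi$ be $\pi_j$ or a remainder from Lemma 12; note that $T_j$ is the remainder of the constant function $1$. Then $\chi\psi$ has Lipschitz constant at most $C^j/j!$, so
$$\Big|\int\psi\,d\rho-\int(1-\chi)\psi\,d\nu\Big|\le C^jW/j!.\tag{16}$$
As $\rho$ has total mass zero, $\int T_j\,d\rho=-\sum_{i<j}\int\pi_i\,d\rho$. Both $\pi_j$ and $T_j$ are nonnegative, and so
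$$0\le\int(1-\chi)\pi_j\,d\nu\le ab_j+C^j\omega,\qquad0\le\int(1-\chi)T_j\,d\nu\le-a\sum_{i<j}b_i+C^j\omega .$$
The first inequality bounds $a$ from below and the second bounds it from above. Hence
$$|a|\le C^j\omega,\qquad\int(1-\chi)T_j\,d\nu\le C^j\omega .$$

*Step 3: test functions.* Let $\|\varphi\|_{\mathcal H}\le1$, and write $\varphi=wp+\psi$ as in Lemma 12. By Lemma 12(a), (15) and the bound $\mathbb E|Y^\alpha|\le C^j\sqrt{|\alpha|!}$,
$$\Big|\int wp\,d\rho\Big|\le C^j\big(|a|+\sqrt{(2j)!}\,G\big)\le C^j\omega .$$
By (16), Lemma 12(c) and Step 2, $|\int\psi\,d\rho|\le C^j\omega$. Taking the supremum over $\varphi$ proves (14).

*Step 4: choice of $j$.* Assume $M>0$, and let $C_0\ge1$ be the constant in (14). Take the least $j\ge1$ with $C_0^jW/j!\le M/2$. Minimality, together with $M\le W$ when $j=1$, gives $j!\le2jC_0^jW/M$. Then (14) yields
$$M^2\le4jC_0^{2j}\,WG .$$
Since $W\le1$, we have $1/M\ge j!/(2jC_0^j)$. Factorials dominate exponentials, so $jC_0^{2j}\le C_\eta M^{-\eta}$. This proves (6).

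*Step 5: the Hessian.* Now use Lemma 12 with $\tau=1$. Since $\|h\|_{\mathcal H}\le M$, (10) lets us apply it to $\partial_i\partial_lh/(CM)$. Also $N_{1/2}(\partial_i\partial_lh)\le CG$. Parts (a) and (c) give
$$|\nabla^2h|\le C^j\big(G(1+j!\,\pi_j)+MT_j\big)\qquad\text{on }\mathbb R^d.$$
The orthonormal basis of $\mathcal H$ shows that $\|\pi_i\|_{\mathcal H}\le C^i$. So the integrals of $\pi_j$ and $T_j$ against $\rho$ are at most $C^jM$. Their integrals against $\mu$ are at most $C^j/j!$. Therefore
$$\int|\nabla^2h|\,d\nu\le C^j(1+j!\,M)(G+M/j!).$$
Take the least $j\ge1$ with $j!\,M\ge1$. Then $j!\,M\le j$, $M/j!\le M^2$ and $C^j(1+j)\le C_\eta M^{-\eta}$. This proves (7). ∎

### C.3 Proof of Theorem 5

(i) By Lemma 1, $W_1(\nu_t,\mu)$ and $\int_t^{2t}\sqrt D$ are $O(t^{-\theta/2})$. Lemma 9 with $\epsilon=\theta/3$ and $\eta=\theta/4$ gives $\int_0^\infty N_R(v_t)\,dt<\infty$ for every $R$. By Cauchy's estimates, the same holds for the differential $Dv_t$.

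Fix $R$, and choose $t_0$ with $\int_{t_0}^\infty\big(N_{R+1}(v_t)+N_{R+1}(Dv_t)\big)dt\le1/4$. For complex $y$ with $|y|<R$, Picard iteration solves
$$\Psi_t(y)=y-\int_t^\infty v_{t'}(\Psi_{t'}(y))\,dt',\qquad t\ge t_0 .$$
The solution is holomorphic in $y$ and real for real $y$, and $\Psi_t-\mathrm{id}$ is $\frac13$-Lipschitz. The same contraction estimate shows that at most one trajectory of (1) converges to a given point.

For real $y$, it follows that $S(y)=\Phi_{t_0}^{-1}(\Psi_{t_0}(y))$ is the unique point whose trajectory converges to $y$. So $S$ does not depend on $R$ or $t_0$, is defined on all of $\mathbb R^d$, and is injective. The map $\Phi_{t_0}$ is a real-analytic diffeomorphism, because the fields $v_t$ are holomorphic and uniformly bounded on complex strips. Hence $S$ is real-analytic with invertible differential. Finally $S\circ\Phi_\infty=\mathrm{id}$ $\nu_0$-almost everywhere, so $\nu_0=S_\#\mu$ by Lemma 1.

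(ii) Let $E_t=\sqrt{D_t}+t^{-10}$ and $M_t^2=2\mathcal F(\nu_t)$. We have
$$M_t^2\le t^{-\epsilon+o(1)}E_t .$$
This is immediate when $M_t\le t^{-10}$. Otherwise $M_t^{-\eta}\le t^{10\eta}$, and it follows from Lemma 9 and (6) with $\beta=0$, since $\eta$ is arbitrary.

Set $L_t=\mathcal F(\nu_t)+t^{-18}$. Then $L_t\le t^{-\epsilon+o(1)}E_t$, and $\dot L_t\le-E_t^2/2$ by (2). For $0<\theta<2\epsilon$ and large $t$, this gives $\frac d{dt}(1/L_t)\ge t^\theta$. Hence $L_t=O(t^{-1-\theta})$. ∎

### C.4 Proof of Proposition 7

(i) We use the Lyapunov–Perron construction of a strong stable trajectory. For $u\in L^2(\mu;\mathbb R^d)$, let $f^u=f_{\mu,(\mathrm{id}+u)_\#\mu}$. If $\dot u=-\nabla f^u\circ(\mathrm{id}+u)$, then $(\mathrm{id}+u_t)_\#\mu$ is the MMD flow.

Define $J:L^2(\mu;\mathbb R^d)\to\mathcal H$ by $\langle Ju,\varphi\rangle_{\mathcal H}=\int u\cdot\nabla\varphi\,d\mu$. This is a nonzero Hilbert–Schmidt operator. Taylor's formula and (10) give
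$$\|f^u-f^{u'}\|_{\mathcal H}\le\|u-u'\|,\qquad\|f^u-f^{u'}-J(u-u')\|_{\mathcal H}\le C(\|u\|+\|u'\|)\|u-u'\| .$$
Since $\nabla\varphi$ is $C\|\varphi\|_{\mathcal H}$-Lipschitz, we can write $\nabla f^u\circ(\mathrm{id}+u)=J^*Ju+\mathcal R(u)$, with $\mathcal R(0)=0$ and $\|\mathcal R(u)-\mathcal R(u')\|\le C(\|u\|+\|u'\|)\|u-u'\|$.

Let $\ell>0$ be the largest eigenvalue of $J^*J$, with unit eigenvector $\zeta$. For small $\delta>0$, the right side of
$$u_t=\delta e^{-\ell t}\zeta+\int_t^\infty e^{(t'-t)J^*J}\mathcal R(u_{t'})\,dt'$$
is a contraction on the continuous paths with $\sup_{t\ge0}e^{\ell t}\|u_t\|\le2\delta$. Its fixed point solves the equation, and $\mathcal F(\nu_t)\le2\delta^2e^{-2\ell t}$. Moreover $\|f^{u_0}\|_{\mathcal H}=\delta\sqrt\ell+O(\delta^2)>0$, so $\nu_0\neq\mu$.

(ii) Let $\delta$ be the radius of the ball, $w(x)=e^{-|x|^2/2}$ and $V_t=\int|x|^2d\nu_t$. By uniqueness, $\nu_t$ is invariant under orthogonal maps. While it is supported in $B(0,2\delta)$, Taylor's formula gives
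$$f_{\mu,\nu_t}=\frac{V_t}{2d}\Delta w+O(\delta^2V_t)\qquad\text{in }C^2,$$
with an even error term. Since $\nabla\Delta w=(d+2-|x|^2)\,x\,w$, we get $x\cdot v_t(x)\le-V_t|x|^2/2$ on $B(0,2\delta)$ for small $\delta$. So the support never expands, and $\dot V_t\le-V_t^2$. Hence $W_2^2(\nu_t,\mu)=V_t\le1/t$. As $\nu_t$ is centered, (10) gives $\mathrm{MMD}(\mu,\nu_t)\le CV_t$. ∎

## D Proofs for noise injection

Write
$$f_n=f_{\mu,\nu_n},\qquad M_n=\|f_n\|_{\mathcal H},\qquad h_n=\mathbb Ef_n(\cdot+\beta_nU),\qquad Q_n=\int|\nabla h_n|^2d\nu_n .$$
Then $\|h_n\|_{\mathcal H}\le M_n$. The vector $\xi_n=\nabla f_n(X_n+\beta_nU_n)$ satisfies $|\xi_n|\le M_n$, and its conditional mean given the past is $\nabla h_n(X_n)$.

**Lemma 10.** *Let $\nu_0$ have support $\mathbb R^d$. If $\sum_nM_n^2<\infty$ and $\sum_nN_R(\nabla h_n)<\infty$ for every $R$, then $\nu_n$ does not converge weakly to a compactly supported distribution.*

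*Proof.* For fixed noise, each step of (8) is a bounded continuous perturbation of the identity, and is onto by Brouwer's theorem. So every $\nu_n$ has support $\mathbb R^d$.

Fix $y\in\mathbb R^d$. Choose $n_0$ with $\gamma\sum_{i\ge n_0}N_{|y|+3}(\nabla h_i)\le1$ and $\gamma^2\sum_{i\ge n_0}M_i^2\le1/2$. For $n\ge n_0$,
$$X_n=X_{n_0}-\gamma\sum_{i=n_0}^{n-1}\nabla h_i(X_i)+Z_n,$$
where $Z$ is a martingale with $\mathbb E[|Z_n|^2\mid X_{n_0}]\le1/2$. By Doob's inequality, $\sup_n|Z_n|\le1$ with conditional probability at least $1/2$. On this event, induction shows that $X_{n_0}\in B(y,1)$ implies $X_n\in B(y,3)$ for all $n\ge n_0$. Thus $\liminf_n\nu_n(B(y,3))>0$ for every $y$. ∎

**Proof of Theorem 8(i).** Suppose that $W_1(\nu_n,\mu)\le n^{-\epsilon}$ for all large $n$, with $0<\epsilon\le1$. We verify the hypotheses of Lemma 10, which gives a contradiction. Throughout, $n$ is large.

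Set $E_n=\sqrt{Q_n}+n^{-10}$. Lemma 9 and Proposition 6 give, in turn,
$$N_R(\nabla h_n)\le n^{o(1)}E_n,\qquad M_n^2\le n^{-\epsilon+o(1)}E_n,\qquad\int|\nabla^2h_n|\,d\nu_n\le n^{o(1)}E_n .\tag{17}$$
For the last two bounds we use (6) and (7) when $M_n>n^{-10}$. When $M_n\le n^{-10}$, they are immediate from (10).

*Step 1: descent of a smoothed loss.* With $\rho=\nu-\mu$, define
$$\mathcal F_\beta(\nu)=\frac12\,\mathbb E\Big[e^{-\beta^2|U|^2/2}\,\Big|\int e^{iU\cdot x}d\rho(x)\Big|^2\Big]\le\mathcal F(\nu).$$
This is the loss for the kernel $\mathbb Ek(x+\beta U,y)$, whose witness function at $(\beta_n,\nu_n)$ is $h_n$. Expanding the square,
$$\mathcal F_{\beta_n}(\nu_{n+1})-\mathcal F_{\beta_n}(\nu_n)\le\int h_n\,d(\nu_{n+1}-\nu_n)+\tfrac12\mathrm{MMD}^2(\nu_{n+1},\nu_n).$$
By Taylor's formula and (10), the first term is at most
$$-\gamma Q_n+CM_n^2\int|\nabla^2h_n|\,d\nu_n+CM_n^4 .$$
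Likewise, $|\mathbb E[\varphi(X_{n+1})-\varphi(X_n)]|\le\gamma\sqrt{Q_n}+CM_n^2$ when $\|\varphi\|_{\mathcal H}\le1$. So the second term is at most $\gamma^2Q_n+CM_n^4$.

By (17), the terms involving $M_n$ sum to at most $n^{-\epsilon+o(1)}E_n^2$. Since $\gamma\le1/2$ and $Q_n\ge E_n^2/2-n^{-20}$,
$$\mathcal F_{\beta_n}(\nu_{n+1})-\mathcal F_{\beta_n}(\nu_n)\le-\frac\gamma5E_n^2+n^{-20}.\tag{18}$$

*Step 2: changing the noise level.* Split the expectation defining $\mathcal F_\beta$ at $|U|^2=42\log n$. For every $\nu$, this gives
$$\mathcal F_{\beta_{n+1}}(\nu)\le n^{21(\beta_n^2-\beta_{n+1}^2)}\mathcal F_{\beta_n}(\nu)+n^{-20}.$$
Let $P_n=\prod_{i=1}^{n-1}i^{21(\beta_i^2-\beta_{i+1}^2)}$. The exponents are nonnegative and summable, so $1\le P_n=n^{o(1)}$. Set
$$L_n=\mathcal F_{\beta_n}(\nu_n)/P_n+n^{-18}>0 .$$
Using (18) and $n^{-18}-(n+1)^{-18}\ge2n^{-20}$, we obtain
$$L_{n+1}\le L_n-\frac{\gamma}{5P_n}E_n^2 .\tag{19}$$

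*Step 3: summability.* By (17), $L_n\le n^{-\epsilon+o(1)}E_n$. So (19) gives $L_{n+1}\le L_n-n^\epsilon L_n^2$, and hence $1/L_{n+1}\ge1/L_n+n^\epsilon$. Thus $L_n=O(n^{-1-\epsilon})$. Summing (19) and using Cauchy–Schwarz,
$$\sum_{i=n}^{2n-1}E_i\le n^{-\epsilon/2+o(1)}.$$
By (17), both series in Lemma 10 converge. ∎

**Proof of Theorem 8(ii).** Suppose that $\mathcal F(\nu_n)=O(n^{-1-\theta})$. Then $\sum_nM_n^2<\infty$, and (9) gives $\sum_{i=n}^{2n-1}\sqrt{\mathcal D_i}=O(n^{-\theta/2})$. Since $\mathbb E|X_{n+1}-X_n|^2=\gamma^2\mathcal D_n$, the sequence $X_n$ converges in $L^2$. As in Lemma 1, the limit has law $\mu$, and $W_2(\nu_n,\mu)=O(n^{-\theta/2})$.

Jensen's inequality gives $Q_n\le\mathcal D_n$. Lemma 9, applied to $h_n$ with $\eta=\theta/4$, then gives $\sum_nN_R(\nabla h_n)<\infty$ for every $R$. This contradicts Lemma 10. ∎

## E Auxiliary results

The first lemma is a standard argument from pluripotential theory [7], included for completeness.

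**Lemma 11.** *If $\mu$ is non-pluripolar, there is $A\ge1$ such that $N_1(p)\le A^m\int_{|x|\le A}|p|\,d\mu$ for all $m\ge1$ and all polynomials $p$ of degree at most $m$.*

*Proof.* Suppose not, and let $A_j=\exp(2^{j+1})$. There are integers $m_j\ge1$ and polynomials $p_j$ of degree at most $m_j$ with $N_1(p_j)=1$ and $\int_{|x|\le A_j}|p_j|\,d\mu\le A_j^{-m_j}$.

The functions $u_j=m_j^{-1}\log|p_j|$ are plurisubharmonic, are bounded above by $\log^+|z|$, and vanish at some point of the closed unit ball. The sub-mean value inequality at that point shows that they are bounded in $L^1_{\rm loc}(\mathbb C^d)$. So $u=\sum_{j\ge1}2^{-j}u_j$ is plurisubharmonic and not identically $-\infty$.

On the other hand, $\mu\{|x|\le A_j,\ u_j>-2^j\}\le\exp(-2^j)$. By the Borel–Cantelli lemma, $u=-\infty$ $\mu$-almost everywhere, a contradiction. ∎

For $1\le\tau\le1+\bar\beta^2$, define $w(z)=e^{-z\cdot z/2\tau}$ on $\mathbb C^d$. On $\mathbb R^d$, define
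$$\pi_i(x)=w(x)\frac{(|x|^2/2\tau)^i}{i!},\qquad T_j=1-\sum_{i<j}\pi_i .$$
The $\pi_i$ are Poisson probabilities, so $T_j\ge\pi_j\ge0$ and $T_j$ increases with $|x|$.

**Lemma 12.** *Let $\varphi$ be entire with $|\varphi(z)|\le e^{2|\operatorname{Im}z|^2}$, and let $j\ge1$. Let $p=\sum_{|\alpha|<2j}c_\alpha z^\alpha$ be the Taylor polynomial of $\varphi/w$, and let $\psi=\varphi-wp$ be the remainder. With constants independent of $\varphi$, $\tau$ and $j$:*

*(a) $|c_\alpha|\le C^j\min\big(N_{1/2}(\varphi),\,(|\alpha|!)^{-1/2}\big)$;*

*(b) $N_R(\psi)\le C_R^{\,j}/j!$ for every $R$;*

*(c) $|\psi|\le C^jT_j$ on $\mathbb R^d$.*

*Proof.* We have $|\varphi/w|\le e^{3|z|^2}$. Part (a) is immediate for $\alpha=0$. Otherwise it follows from Cauchy's estimates on the polydiscs inscribed in the balls of radii $1/2$ and $\sqrt{|\alpha|}$.

The polynomial $p$ has at most $C^j$ terms, and $j^n/n!\le e^j$ for every $n$. By (a), $|\psi(z)|\le C^j$ for $|z|^2\le j$. Since $\psi$ vanishes to order $2j$ at $0$, the Schwarz lemma gives
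$$|\psi(z)|\le C^j(|z|^2/j)^j\le C^j|z|^{2j}/j!\qquad(|z|^2\le j).$$
This proves (b) for $j\ge R^2$. The finitely many other values of $j$ follow from (a) by enlarging $C_R$. It also proves (c) for $|x|^2\le j$, where $\pi_j(x)\ge C^{-j}|x|^{2j}/j!$.

For $|x|^2\ge j$, monotonicity gives $T_j(x)\ge C^{-j}$. Since $w(x)|x|^n\le\tau^{n/2}\sqrt{n!}$, part (a) gives $|\psi|\le C^j$ on all of $\mathbb R^d$. This completes (c). ∎
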